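\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\BO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\nb}{\mathrm{nb}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\title{Nearly Tight Bounds for Distributed Betweenness\\ Approximation of One Node in Unweighted Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how long one designated node of an unweighted, undirected network needs in order to estimate its own betweenness centrality in the CONGEST model. For $n^{-1/2}\le\eps\le 1$ we prove that every randomized $(1+\eps)$-approximation takes $\Omega((n/\eps)^{2/3}/\log^2 n)$ rounds in the worst case, even if the diameter $D$ is logarithmic. We match this up to polylogarithmic factors by an algorithm that succeeds with constant probability in $\BO((n/\eps)^{2/3}+D)$ rounds, however small the centrality is. For a ratio $2\le\alpha\le n^2$ and logarithmic diameter, the complexity is $(n^2/\alpha)^{1/3}$ up to polylogarithmic factors. The lower bound rests on the hardness of approximately counting the disjoint instances among many instances of set disjointness.
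\end{abstract}

\section{Introduction}
The betweenness centrality $BC(v)$ is the load on node $v$ when every pair of nodes spreads one unit of traffic evenly over its shortest paths. A router that wants to know this load should not have to pay for a computation of all shortest paths. Dissler, Holzer and Wattenhofer~\cite{DHW} use their multi-aggregation framework to process a random sample of sources in parallel. They state a runtime of roughly $n^2/BC(v)+D\log n$ for a constant-factor estimate of $BC(v)$.

This is fast for very central nodes. Once $BC(v)\le n$, however, it is no better than handling all sources, which takes $\BO(n)$ rounds~\cite{Hua,PR}. So how far can the runtime be reduced if nothing is promised about $BC(v)$?

In this paper we show that for a constant ratio and unweighted graphs the answer is $n^{2/3}+D$, up to polylogarithmic factors. We also determine the dependence on the ratio.

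\subsection{Our Contribution}
For $\eps>0$ let
\[
\theta:=\min\{\eps,\eps^2\}\qquad\text{and}\qquad T:=\min\left\{n,\ (n^2/\theta)^{1/3}\right\}.
\]
Thus $T=n$ for $\eps\le n^{-1/2}$, $T=(n/\eps)^{2/3}$ for $n^{-1/2}\le\eps\le1$, and $T=(n^2/\eps)^{1/3}$ for $\eps\ge1$. Our main result is the following lower bound.

\begin{theorem}\label{theo:lower}
Let $n$ be sufficiently large and $0<\eps\le n^2$. Consider a randomized algorithm that lets a designated node $v$ output a $(\times,1+\eps)$-approximation of $BC(v)$ with probability at least $2/3$. It needs $\Omega(T/\log^2 n)$ rounds on some unweighted, undirected graph with $n$ nodes and diameter $\BO(\log n)$.
\end{theorem}

Only the logarithmic factors in this bound can be improved.

\begin{theorem}\label{theo:upper}
Let $1/n\le\eps\le n^2$. In every connected, unweighted, undirected graph, Algorithm~\ref{alg:single} \textsc{BCsingle} lets a designated node $v$ output a $(\times,1+\eps)$-approximation of $BC(v)$ with probability at least $2/3$, in time $\BO(T+D+\log^2n)$.
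\end{theorem}

The exponent $2/3$ arises as follows. We surround $v$ by $N$ gadgets, each of which encodes an instance of set disjointness on $N$ bits. Together they hold $N^2$ bits on either side of a cut of $\BO(N)$ edges. Every gadget routes a few pairs of nodes through $v$ whatever the input is. It routes about $(n/N)^2$ further pairs through $v$ if its sets are disjoint. One disjoint instance is therefore visible as long as $(n/N)^2$ exceeds $N$. The algorithm exploits the same balance. Either few neighbors of $v$ matter and we can search from all of them, or many matter and they certify that $BC(v)$ is large enough for sampling.

Theorem~\ref{theo:upper} concerns unit weights, uses randomness and serves one node. Simple variations of the graph of~\cite{FHW} show that each of these restrictions is needed.

\begin{theorem}\label{theo:var}
Each of the following tasks takes $\Omega(n/\log n)$ rounds on an infinite family of undirected graphs of constant diameter:
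\begin{enumerate}
\item approximating $BC(v)$ within any finite ratio with probability $2/3$, for edge weights in $\{1,2\}$;
\item approximating $BC(v)$ deterministically within ratio $n/2000$, for unweighted graphs;
\item approximating the centralities of all nodes within a fixed constant ratio, such that with probability $2/3$ all outputs are correct, for unweighted graphs.
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{theo:lower} in Section~\ref{sec:lower}, Theorem~\ref{theo:upper} in Section~\ref{sec:upper} and Theorem~\ref{theo:var} in Appendix~\ref{app:var}.

\subsection{Related Work}
\paragraph{Centrality}
The algorithm of~\cite{DHW} combines the recursion of Brandes~\cite{Brandes} with the sampling of Bader et al.~\cite{Bader}. Hua et al.~\cite{Hua} compute the centralities of all nodes to high precision in $\BO(n)$ rounds and prove a lower bound of $\Omega(n/\log n+D)$ for computing them. Pontecorvi and Ramachandran~\cite{PR} obtain linear time in directed graphs as well. In the sequential setting, Abboud, Grandoni and Vassilevska Williams~\cite{AGV} give conditional lower bounds for approximating the centrality of one node in weighted graphs. We are not aware of an earlier CONGEST algorithm that achieves relative error for an arbitrary node in sublinear time, nor of a lower bound that gives the dependence on the ratio.

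\paragraph{Communication Complexity}
We pass from two-party protocols to networks in the usual way, see e.g.~\cite{FHW}. Deciding whether any of many pairs of sets is disjoint is the Tribes problem. Its complexity was determined by Jayram, Kumar and Sivakumar~\cite{JKS}, see also~\cite{HJ}. For small $\eps$ we need a counting version with very few disjoint pairs. It is related to Gap-Hamming~\cite{CR}, to the sums of disjointness instances of Woodruff and Zhang~\cite{WZ}, and to the gap-majority lemmas of Sawettamalya and Yu~\cite{SY}. It may be derivable from such composition results, but we give a direct proof. That proof combines the approach of Hadar, Liu, Polyanskiy and Shayevitz~\cite{HLPS} to correlation testing with the cut-and-paste arguments of~\cite{BJKS,JKS}.

\paragraph{Sampling and Shortest Paths}
Our estimator subtracts a correction for pairs whose endpoints are both sampled. For uniform sampling, these weights were used by Klusowski and Wu~\cite{KW} to count edges. The debiasing protocol of Gopalan et al.~\cite{GMRSW} rests on the same idea. What we add is a way to find good non-uniform probabilities from the neighborhood of $v$. We compute distances as in~\cite{LP}, schedule aggregations as in~\cite{PR} and round path counts as in~\cite{DHW,Hua}.

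\section{Model, Definitions and Problems}
\paragraph{Model:} The network is a connected, undirected graph $G=(V,E)$ with $n$ nodes, distances $d(\cdot,\cdot)$ and diameter $D$. It is unweighted unless stated otherwise. In each synchronous round, $B=\Theta(\log n)$ bits may cross each edge in each direction. Identifiers have $\BO(\log n)$ bits. A node initially knows $n$, $\eps$, the identifiers of itself and its neighbors, and whether it is the designated node $v$. Runtime means the worst-case number of rounds. The randomized lower bounds allow shared randomness, while the algorithm uses private coins only.

We write $\nb(z)$ for the set of neighbors of $z$ and $[N]$ for $\{1,\dots,N\}$. Throughout, $n$ is larger than a suitable constant.

\subsection{Problem Statements}
Let $\sigma_{st}$ count the shortest $s$-$t$-paths, with $\sigma_{ss}=1$. Let $\sigma_{st}(v)$ count those that have $v$ as an inner node. As $v$ is fixed, we abbreviate $\delta_{st}:=\sigma_{st}(v)/\sigma_{st}$.

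\begin{definition}[Betweenness Centrality]
$BC(v):=\sum_{\{s,t\}}\delta_{st}$, where the sum ranges over unordered pairs of distinct nodes. A $(\times,\alpha)$-approximation of $BC(v)$ is a number in $[BC(v),\alpha\cdot BC(v)]$.
\end{definition}

\begin{definition}[Disjoint Blocks]
Alice holds $x=(x_1,\dots,x_M)$ and Bob holds $y=(y_1,\dots,y_M)$, where $x_i,y_i\subseteq[L]$. We call $(x_i,y_i)$ a block and define $f(x,y):=|\{i: x_i\cap y_i=\emptyset\}|$.
\end{definition}

\begin{fact}[Tribes~\cite{JKS}]\label{fact:tribes}
For $M=L=N$, a public-coin protocol that decides whether $f(x,y)=0$ with error at most $1/3$ communicates $\Omega(N^2)$ bits.
\end{fact}

\begin{fact}[Simulation]\label{fact:sim}
Split the nodes of a graph between Alice and Bob. Suppose that the edges within each part depend only on the input of its owner, and that the parts are joined by $c$ fixed edges. Then the players can simulate $R$ rounds with $\BO(cRB)$ bits, by exchanging the messages on these edges.
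\end{fact}

\section{Lower Bound}\label{sec:lower}
We first show that $f$ is hard to approximate. Then we build a graph in which $BC(v)$ is almost exactly an affine function of $f$.

\subsection{Counting Disjoint Blocks}
\begin{theorem}\label{theo:count}
Let $0<\rho\le1$, $\kappa:=432/\rho^2$, $M\ge4\kappa$ and $L\ge2$. A public-coin protocol that distinguishes $f(x,y)\le(1+\rho/3)\kappa$ from $f(x,y)\ge(1+2\rho/3)\kappa$ with error at most $1/3$ communicates $\Omega(ML)$ bits. The hidden constant is absolute.
\end{theorem}

Information and the divergence $\KL$ are measured in nats. For distributions $F,F'$ we use the metric $h(F,F'):=\|\sqrt F-\sqrt{F'}\|_2$ and the standard inequalities
\begin{equation}\label{eq:kl}
h^2(F,F')\le \KL(F\|F')\le\sum_g\frac{(F(g)-F'(g))^2}{F'(g)}.
\end{equation}
Suppose a uniform bit selects whether a sample is drawn from $F$ or from $F'$. The first inequality, applied to the average of $F$ and $F'$, and the triangle inequality show that the sample carries at least $h^2(F,F')/4$ information about the bit.

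A family of distributions $F_{a,b}$ has \emph{product form} if $F_{a,b}(g)=A_a(g)A'_b(g)$ for some nonnegative functions $A_a,A'_b$. Since $h^2(F,F')=2-2\sum_g\sqrt{F(g)F'(g)}$, such a family satisfies the cut-and-paste identity of~\cite{BJKS}:
\begin{equation}\label{eq:cut}
h(F_{a,b},F_{a',b'})=h(F_{a,b'},F_{a',b}).
\end{equation}

\begin{lemma}\label{lem:signs}
Let $\xi,\zeta$ be uniform signs with $\E[\xi\zeta]=\rho$. Given the signs, let $\Gamma$ have distribution $F_{\xi,\zeta}$. If these four distributions have product form and pairwise distances at most $H$, then
\[
I(\xi;\zeta)-I(\xi;\zeta\mid\Gamma)\le2\rho^2H^2.
\]
\end{lemma}
\begin{proof}
Compare the given experiment with the one in which the signs are independent and $\Gamma$ is again drawn from $F_{\xi,\zeta}$. For a tuple $W$ of variables, let $\KL_W$ be the divergence of its distribution in the first experiment from that in the second. In the second experiment the signs remain independent given $\Gamma$, by the product form. The chain rule therefore yields
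\[
I(\xi;\zeta)=\KL_{\xi\zeta\Gamma}=\KL_\Gamma+I(\xi;\zeta\mid\Gamma)+(\KL_{\xi\Gamma}-\KL_\Gamma)+(\KL_{\zeta\Gamma}-\KL_\Gamma).
\]
So the difference in question is at most $\KL_{\xi\Gamma}+\KL_{\zeta\Gamma}$.

Fix $\xi$ and put $F_\pm:=F_{\xi,\pm\xi}$. The two conditional distributions of $\Gamma$ are $\frac12(F_++F_-)+\frac\rho2(F_+-F_-)$ and $\frac12(F_++F_-)$. By~\eqref{eq:kl} their divergence is at most
\[
\rho^2\sum_g\frac{(F_+(g)-F_-(g))^2}{2(F_+(g)+F_-(g))}\le\rho^2h^2(F_+,F_-).
\]
Hence $\KL_{\xi\Gamma}\le\rho^2H^2$. The same holds for $\KL_{\zeta\Gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:count}]
\textbf{Distributions: }Let $p:=2\kappa/M\le1/2$. We define a distribution $P$ on inputs $(X,Y)$ with independent blocks, viewing sets as bit vectors. Block $i$ first draws a \emph{label} $\Lambda_i$, which has three independent parts:
\begin{itemize}
\item a state, which is \emph{active} with probability $p$ and \emph{idle} otherwise;
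\item a uniform ordered pair $(j,j')$ of distinct coordinates;
\item for each coordinate an independent, uniformly chosen owner, Alice or Bob.
\end{itemize}
At a \emph{background} coordinate, the owner gets a fresh uniform bit and the other player gets $0$. In an idle block, both players get $1$ at $j$ and all other coordinates are background. In an active block, all coordinates except $j,j'$ are background, and we draw uniform signs with $\E[\xi\zeta]=\rho$. Alice's bits at $(j,j')$ are $10$ if $\xi=1$ and $01$ otherwise. Bob's are $01$ if $\zeta=1$ and $10$ otherwise. A block is thus disjoint exactly if it is active and $\xi=\zeta$.

Define $Q$ in the same way, but with independent signs. Then $f$ is binomial, with mean $(1+\rho)\kappa$ under $P$ and mean $\kappa$ under $Q$. By Chebyshev's inequality it deviates from its mean by more than $\rho\kappa/3$ with probability at most $18/(\rho^2\kappa)=1/24$.

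Consider a protocol with $C$ bits whose last bit is the answer. It identifies each of $P$ and $Q$ with error at most $3/8$. We fix its coins such that the two errors sum to at most $3/4$, and we call the transcript $\Pi$. The distributions of $\Pi$ under $P$ and $Q$ have total variation distance at least $1/4$. Pinsker's inequality gives $\KL(P_\Pi\|Q_\Pi)\ge1/8$. All information quantities below refer to $P$.

\textbf{Splitting into blocks: }Given $\Lambda=(\Lambda_1,\dots,\Lambda_M)$, the distribution $Q$ is the product of the marginals of $X$ and $Y$ under $P$. Transcripts correspond to rectangles, so $Q$ remains a product given $(\Pi,\Lambda)$. The divergence of a joint distribution from any product is at least its mutual information. With conditional divergences averaged over $P$, we get
\[
I(X;Y\mid\Lambda)=\KL(P_{\Pi\Lambda}\|Q_{\Pi\Lambda})+\KL(P_{XY|\Pi\Lambda}\|Q_{XY|\Pi\Lambda})\ge\tfrac18+I(X;Y\mid\Pi,\Lambda).
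\]
Let $\Gamma_i:=(\Pi,\Lambda_{-i},X_{<i},Y_{>i})$, where $\Lambda_{-i}$ denotes the labels of the other blocks. By independence, $I(X;Y\mid\Lambda)=\sum_iI(X_i;Y_i\mid\Lambda_i)$. By the chain rule, $I(X;Y\mid\Pi,\Lambda)\ge\sum_iI(X_i;Y_i\mid\Gamma_i,\Lambda_i)$. Therefore
\begin{equation}\label{eq:gap}
\sum_i\Delta_i\ge\tfrac18,\qquad\text{where }\Delta_i:=I(X_i;Y_i\mid\Lambda_i)-I(X_i;Y_i\mid\Gamma_i,\Lambda_i).
\end{equation}

The independence of the blocks also gives
\[
I(X_i;\Gamma_i\mid Y_i,\Lambda_i)=I(X_i;\Pi\mid\Lambda,X_{<i},Y_{\ge i})\le I(X_i;\Pi\mid\Lambda,X_{<i},Y).
\]
The right-hand sides sum to $I(X;\Pi\mid\Lambda,Y)\le C$. Symmetrically, $\sum_iI(Y_i;\Gamma_i\mid X_i,\Lambda_i)\le C$. Let $J_i$ be the value of $I(X_iY_i;\Gamma_i\mid\Lambda_i)$ conditioned on block $i$ being idle. Given an idle label, $X_i$ and $Y_i$ are independent, so $I(X_iY_i;\Gamma_i)\le I(X_i;\Gamma_i\mid Y_i)+I(Y_i;\Gamma_i\mid X_i)$. Hence
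\begin{equation}\label{eq:info}
\sum_iJ_i\le\frac{2C}{1-p}\le4C.
\end{equation}

\textbf{One block: }Fix $i$, the pair $(j,j')$ and the owners in block $i$. For $a,b\in\{10,01,11\}$, let $F_{a,b}$ be the distribution of $\Gamma_i$ in the following experiment. The players have bits $a$ and $b$ at $(j,j')$, the rest of block $i$ is background, and the other blocks follow $P$. Given $(\Lambda_{-i},X_{<i},Y_{>i})$, the remaining random bits of Alice are independent of those of Bob. So the family $F_{a,b}$ has product form. It does not depend on the owners of $j$ and $j'$. Define
\begin{align*}
h_1&:=h(F_{10,10},F_{11,10}),& h_2&:=h(F_{10,10},F_{10,11}),\\
h_3&:=h(F_{01,01},F_{11,01}),& h_4&:=h(F_{01,01},F_{01,11}),
\end{align*}
and let $H:=h_1+h_2+h_3+h_4$.

An idle block has $L-1$ independent background bits, and $j'$ points to a uniform one of them without affecting the input. On average, $\Gamma_i$ therefore carries at most $J_i/(L-1)$ information about the bit at $j'$. This information is at least $h_1^2/4$ if Alice owns $j'$, and at least $h_2^2/4$ if Bob does. Averaging over $(j,j')$ and the owners gives $\E[h_1^2+h_2^2]\le8J_i/(L-1)$. Exchanging $j$ and $j'$ gives the same bound for $\E[h_3^2+h_4^2]$. Thus $\E[H^2]\le64J_i/(L-1)$.

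By~\eqref{eq:cut}, $h(F_{10,10},F_{11,11})=h(F_{10,11},F_{11,10})\le h_1+h_2$. Likewise $h(F_{01,01},F_{11,11})\le h_3+h_4$, and so $h(F_{10,10},F_{01,01})\le H$. Using~\eqref{eq:cut} again,
\begin{align*}
h(F_{10,01},F_{11,11})&=h(F_{10,11},F_{11,01})\le h_2+H+h_3\le2H,\\
h(F_{01,10},F_{11,11})&=h(F_{01,11},F_{11,10})\le h_4+H+h_1\le2H.
\end{align*}
The four distributions that occur in an active block thus have pairwise distances at most $4H$.

Given an active label, we have $I(X_i;Y_i)=I(\xi;\zeta)$ and $I(X_i;Y_i\mid\Gamma_i)\ge I(\xi;\zeta\mid\Gamma_i)$. By Lemma~\ref{lem:signs}, the difference $I(X_i;Y_i)-I(X_i;Y_i\mid\Gamma_i)$ is then at most $32\rho^2H^2$. Given an idle label it is at most $0$, because $I(X_i;Y_i)=0$. We conclude that $\Delta_i\le2048\,p\rho^2J_i/(L-1)$. Together with~\eqref{eq:gap} and~\eqref{eq:info} this gives
\[
\frac18\le\frac{8192\,p\rho^2\,C}{L-1}.
\]
Since $p\rho^2=864/M$, it follows that $C=\Omega(ML)$.
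\end{proof}

\subsection{Graph Construction}\label{sec:graph}
Let $M=L=N\ge2$, and let $\ell,w\ge1$ be integers with $2+10N\ell+2Nw\le n$. For $a=(i,m)\in[N]\times\{1,2\}$ we call $m$ the \emph{side} of $a$ and write $\bar a:=(i,3-m)$. The graph $G(x,y)$ consists of five parts.
\begin{enumerate}
\item \emph{Core.} The set $K$ consists of $v$, a node $u_0$, and a node $u_a$ for each $a$. Any two core nodes are adjacent, except for the $N$ pairs $\{u_a,u_{\bar a}\}$.
\item \emph{Arms.} For each $a$, take a path of $\ell$ edges from $u_a$ to a new node $s_a$, and replace each edge by two parallel paths of length two. This gives $2^\ell$ paths of length $2\ell$ from $u_a$ to $s_a$. Attach $w-1$ leaves to $s_a$. The \emph{head} of the arm consists of $s_a$ and its leaves. The other $3\ell$ nodes, including $u_a$, form its \emph{stem}.
\item \emph{Bypasses.} For each $j\in[N]$ and each side $m$, take a path of $2\ell$ new nodes with endpoints $b_{j,m}$ and $c_{j,m}$. Join $c_{j,m}$ to $u_0$.
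\item \emph{Padding.} Attach leaves to $u_0$ until there are $n$ nodes.
\item \emph{Input edges.} For each $a=(i,m)$, join $s_a$ to $b_{j,m}$ if $j\in x_i$, and join $c_{j,m}$ to $u_{\bar a}$ if $j\in y_i$.
\end{enumerate}
An element of $x_i\cap y_i$ opens a shortcut from $s_a$ to $u_{\bar a}$, after which the head has no use for $v$. The bypasses also create unwanted paths that tie with the paths through $v$. The $2^\ell$ paths in each arm are there to outnumber them.

The \emph{height} $r_z$ of a node $z$ is its distance to $K$. Heights do not depend on the input, and all nodes $s_a$ and $b_{j,m}$ have height $2\ell$. In particular, the diameter is at most $4\ell+4$. Apart from edges within $K$, only the edges $\{s_a,b_{j,m}\}$ join nodes of equal height. An \emph{entry path} of $z$ is a path that starts in $z$ and whose only core node is its last node.

\begin{lemma}\label{lem:entry}
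Let $z$ lie in the arm of $a=(i,m)$. An entry path of $z$ that is a shortest path between its endpoints has one of two forms:
\begin{itemize}
\item It is \emph{straight}: it has length $r_z$ and descends the arm to $u_a$.
\item It is \emph{bent}: $z$ lies in the head, and the path has length $r_z+1$, uses an edge $\{s_a,b_{j,m}\}$ and then descends that bypass.
\end{itemize}
\end{lemma}
\begin{proof}
We have $d(z,u_{\bar a})\le r_z+2$, and every other core node is within distance $r_z+1$ of $z$. The length of an entry path is $r_z$, plus one for each horizontal step, plus two for each upward step. So length $r_z$ gives a straight path and length $r_z+1$ gives a bent path.

There are two ways to get length $r_z+2$. With one upward step and no horizontal step, the path stays in the arm and ends in $u_a$. With two horizontal steps, it passes $s_a,b_{j,m},s_{a'}$ for some $a'$ on side $m$ and ends in $u_{a'}$. In neither case does it end in $u_{\bar a}$, so it is not a shortest path.
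\end{proof}

\begin{lemma}\label{lem:bc}
Let $\Phi:=9\ell^2N+(w^2+6\ell w)f(x,y)$ and $\eta:=N(N+1)/2^\ell$. Then in $G(x,y)$
\[
\Phi/(1+\eta)^2\le 2N\cdot BC(v)\le\Phi.
\]
\end{lemma}
\begin{proof}
\textbf{Contributing pairs: }Let $V_a:=\{z: d(z,u_{\bar a})=d(z,u_a)+2\}$. On a shortest path through $v$, the two nodes next to $v$ are non-adjacent, so they are $u_a$ and $u_{\bar a}$ for some $a$. The endpoints of the path then lie in $V_a$ and $V_{\bar a}$.

All core nodes other than $u_a,u_{\bar a}$ are adjacent to both of these. So every $z\in V_a$ has distance $r_z$ to $u_a$, distance $r_z+2$ to $u_{\bar a}$ and distance $r_z+1$ to the rest of $K$. In particular, $u_a$ is its only nearest core node. This excludes $v$, $u_0$ and the other arms from $V_a$. It also excludes bypasses and padding, for which $u_0$ is a nearest core node.

By Lemma~\ref{lem:entry}, a node in the arm of $a=(i,m)$ is outside $V_a$ exactly if one of its bent paths ends in $u_{\bar a}$. This happens exactly if it lies in the head and $x_i\cap y_i\ne\emptyset$. Hence $|V_a|=|V_{\bar a}|$ equals $3\ell+w$ if block $i$ is disjoint, and $3\ell$ otherwise. Summing the squares over all blocks, there are exactly $\Phi$ unordered pairs $\{s,t\}$ with $s\in V_a$ and $t\in V_{\bar a}$ for some $a$.

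\textbf{Contribution of a pair: }Fix such a pair. After removing $K$ the two sides are disconnected, so every $s$-$t$-path meets $K$. For each $z\in K$ we have $d(s,z)+d(z,t)=r_s+r_t+2$, and this is therefore $d(s,t)$.

Let $\mu_s$ and $\nu_s$ count the straight and the bent paths of $s$. In a stem, $\nu_s=0$. In a head, $\mu_s=2^\ell$ and $\nu_s\le N(N+1)$, since a bent path is determined by $j$ and by a core neighbor of $c_{j,m}$. So $\nu_s\le\eta\mu_s$, and the same holds for $t$. No bent path ends in $v$, which gives $\sigma_{st}(v)=\mu_s\mu_t$.

Split a shortest $s$-$t$-path at its first and last core node. If both entry paths are straight, the middle part passes through one of the $2N$ common neighbors of $u_a$ and $u_{\bar a}$, and each choice gives a shortest path. Otherwise the middle part has at most one edge and is determined by the entry paths. Thus
\[
2N\mu_s\mu_t\le\sigma_{st}\le2N(\mu_s+\nu_s)(\mu_t+\nu_t),
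\]
and $2N\delta_{st}\in[(1+\eta)^{-2},1]$.
\end{proof}

\subsection{Reduction}
\begin{proof}[Proof of Theorem~\ref{theo:lower}]
Let the algorithm take $R$ rounds. We have $R\ge1$, because without communication $v$ cannot tell whether it is the center of a star or a node of a clique.

\textbf{Parameters: }Put $\ell:=\lceil4\log_2n\rceil$ and $\eps_1:=100\sqrt{\ell/n}\le1$. Assume first that $\eps\ge\eps_1$, and set
\[
N:=\left\lfloor\left(\frac{n^2}{10^4\,\theta\ell^2}\right)^{1/3}\right\rfloor,\qquad w:=\left\lfloor\frac n{4N}\right\rfloor.
\]
If $N<2$, then $T=\BO(\ell^{2/3})$ and $R\ge1$ already proves the claim. So let $N\ge2$. From $\theta\ge10^4\ell/n$ we get $N\le n/(400\ell)$. Hence $2+10N\ell+2Nw\le n$ and $w\ge n/(5N)$, which implies
\begin{equation}\label{eq:w}
w^2\ge400\,\theta\ell^2N.
\end{equation}
Moreover $\eta\le n^{-2}$, so $(1+\eps)(1+\eta)^2\le1+2\eps$. By Lemma~\ref{lem:bc}, for any $\Phi_0$ a correct output of $v$ distinguishes $\Phi\le\Phi_0$ from $\Phi>(1+2\eps)\Phi_0$.

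Alice simulates the heads and the nodes $b_{j,m}$, and Bob simulates all other nodes. The cut has two edges per arm and one per bypass, which makes $6N$ fixed edges. By Fact~\ref{fact:sim}, Bob learns the output of $v$ after $\BO(NRB)$ bits. We show that $\Omega(N^2)$ bits are necessary.

\textbf{Case $\eps>1/18$: }If $f=0$, then $\Phi=\Phi_0:=9\ell^2N$. Since $\theta\ge\eps/18$, inequality~\eqref{eq:w} gives $w^2>2\eps\Phi_0$. So $f\ge1$ implies $\Phi>(1+2\eps)\Phi_0$, and Fact~\ref{fact:tribes} applies.

\textbf{Case $\eps\le1/18$: }Let $\rho:=18\eps$, so that $\kappa=4/(3\eps^2)$. Using $\eps\ge\eps_1$,
\[
N\eps^2\ge\frac12\left(\frac{n^2\eps^4}{10^4\ell^2}\right)^{1/3}\ge\frac12\cdot10^{4/3}>\frac{16}3,
\]
which means $N\ge4\kappa$. Write $W:=w^2+6\ell w$. By~\eqref{eq:w} we have $9\ell^2N\le\kappa W$. If $f\le(1+\rho/3)\kappa$, then
\[
\Phi\le\Phi_0:=9\ell^2N+(1+\rho/3)\kappa W\le\tfrac73\kappa W.
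\]
If $f\ge(1+2\rho/3)\kappa$, then $\Phi\ge\Phi_0+\rho\kappa W/3\ge(1+\rho/7)\Phi_0>(1+2\eps)\Phi_0$. So Theorem~\ref{theo:count} applies.

In both cases $R=\Omega(N/B)=\Omega(T/\log^{5/3}n)$. Finally, an algorithm for $\eps<\eps_1$ also works for $\eps_1$. There $N=\Theta(n/\ell)$, so $R=\Omega(n/\log^2n)$, and $n\ge T$.
\end{proof}

\begin{remark}[Dependence on the diameter]
For $\eps\le1$, $\Omega(D)$ rounds are needed as well. Let $v$ be the middle of a path with $2r$ edges, and attach all other nodes as leaves to its two ends. Then $BC(v)\ge r^2$. An edge between the two ends lowers $BC(v)$ to $r(r-1)/2$. Both graphs have diameter $\Theta(r)$, and $v$ cannot distinguish them in fewer than $r$ rounds.
\end{remark}

\section{A Matching Algorithm}\label{sec:upper}
In this section we write $\beta:=BC(v)$. The plan is to give each node $s$ a number $\phi_s\ge\max_t\delta_{st}$ and to sample $s$ with probability proportional to $\sqrt{\phi_s}$. The following lemma obtains such numbers from the neighbors of $v$.

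\begin{lemma}\label{lem:dom}
Let $U\subseteq\nb(v)$ and $\gamma\ge0$ satisfy $\delta_{uu'}\le\gamma$ for all $u\in\nb(v)\setminus U$ and $u'\in\nb(v)$. Let $g_s:=\max_{u\in U}\delta_{su}$. Then $\delta_{st}\le\gamma+g_s$ for all $s,t$, and $\sum_sg_s\le2\beta$.
\end{lemma}
\begin{proof}
Suppose $\delta_{st}>0$, and let $A$ be the set of nodes that directly follow $v$ on some shortest path from $s$ to $t$. They all have the same distance from $s$, so a shortest $s$-$t$-path contains at most one of them. Hence
\[
\sigma_{st}(v)=\sum_{u\in A}\sigma_{su}(v)\sigma_{ut}\qquad\text{and}\qquad\sigma_{st}\ge\sum_{u\in A}\sigma_{su}\sigma_{ut}.
\]
It follows that $\delta_{st}\le\delta_{su}$ for some $u\in\nb(v)$. If $u\in U$, this is at most $g_s$. Otherwise we apply the same argument to the pair $(u,s)$ and get $\delta_{su}\le\delta_{uu'}\le\gamma$ for some $u'\in\nb(v)$. Finally, each unordered pair supplies at most two terms of $\sum_sg_s$.
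\end{proof}

\subsection{Subroutines}
The first subroutine is multi-aggregation in the sense of~\cite{DHW}. We include a proof because we need weighted targets.

\begin{lemma}\label{lem:agg}
Let $S\subseteq V$, and let each node $t$ know whether it is in $S$ and hold an integer $0\le\pi_t\le n$. In time $\BO(|S|+D)$, each node $z$ can learn $d(s,z)$ and $\sigma_{sz}$ for all $s\in S$, and $v$ can learn $\sum_t\pi_t\delta_{st}$ for all $s\in S\setminus\{v\}$. Distances are exact, and the other values have relative error at most $n^{-5}$.
\end{lemma}
\begin{proof}
Call $z'$ a child of its neighbor $z$ with respect to $s$ if $d(s,z')=d(s,z)+1$.

\textbf{Correctness: }For $z\ne s$, the number $\sigma_{sz}$ is the sum of the corresponding numbers at the parents of $z$. Afterwards we evaluate
\[
\psi_s(z):=\pi_z/\sigma_{sz}+\sum_{z'\text{ child of }z}\psi_s(z')
\]
from the leaves upwards. Unrolling this recursion shows that $\sum_t\pi_t\delta_{st}=\sigma_{sv}\sum_{z\text{ child of }v}\psi_s(z)$, as in~\cite{Brandes}. All terms are nonnegative, the recursions have depth less than $n$, and nonzero values lie between $2^{-\BO(n)}$ and $2^{\BO(n)}$. Floating-point numbers with $\BO(\log n)$ bits and rounding error $n^{-7}$ per message therefore suffice.

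\textbf{Runtime: }All nodes learn $|S|$ and a $2$-approximation of $D$ through a BFS tree. The distances from $S$ take $\BO(|S|+D)$ rounds~\cite{LP}, and neighbors exchange them in $\BO(|S|)$ rounds. Node $z$ sorts the pairs $(d(s,z),s)$ lexicographically. It sends its path count for $s$ at time $d(s,z)+\mathrm{rank}_z(s)\le D+|S|$. These times are distinct at $z$. A source that precedes $s$ at $z$ also precedes $s$ at each child of $z$ with respect to $s$, so children send later than their parents. The reversed schedule serves to compute $\psi_s$.
\end{proof}

The second subroutine finds the neighbors of $v$ that matter. For non-adjacent $u,u'\in\nb(v)$ we have $\delta_{uu'}=1/c(u,u')$, where $c(u,u')$ is their number of common neighbors. In Algorithm~\ref{alg:local} \textsc{LocalBound}, node $u$ estimates these numbers by random questions to its own neighbors. It gives up when there would be too many questions, and in that case its total contribution to $\beta$ is large.

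Beforehand, $v$ numbers its neighbors $1,\dots,|\nb(v)|$ and tells each of them its number and $|\nb(v)|$. Each of them announces its number to its own neighbors. Now every $u\in\nb(v)$ knows the numbers of the nodes in $\nb(v)$ that it is not adjacent to. Let $\lambda:=\lceil15\ln n\rceil$, $i^*:=\lceil\log_2n\rceil$ and $\alpha_i:=2^{i-i^*}$.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE $W_0:=\nb(v)\setminus(\nb(u)\cup\{u\})$; \textbf{if} $W_0=\emptyset$ \textbf{then return} $\gamma_u:=0$;
\FOR{$i=0,\dots,i^*-1$}
\STATE \textbf{if} $|W_i|\alpha_i>8$ \textbf{then return} $\gamma_u:=1$;\label{line:big}
\STATE $p_i:=\min\{1,\lambda\alpha_i\}$;
\STATE for each $u'\in W_i$ and $z\in\nb(u)$, independently with probability $p_i$, \textbf{ask} $z$ whether it is adjacent to $u'$;
\STATE $W_{i+1}:=\{u'\in W_i:\text{fewer than }2p_i/\alpha_i\text{ answers about }u'\text{ were positive}\}$;
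\STATE \textbf{if} $W_{i+1}=\emptyset$ \textbf{then return} $\gamma_u:=\alpha_i$;\label{line:empty}
\ENDFOR
\STATE \textbf{return} $\gamma_u:=1$;\label{line:end}
\end{algorithmic}
\caption{\textsc{LocalBound} (executed by each $u\in\nb(v)$; all nodes answer questions throughout)}\label{alg:local}
\end{algorithm}

\begin{lemma}\label{lem:local}
Algorithm~\ref{alg:local} \textsc{LocalBound} can be run in time $\BO(\log^2n)$ such that, with probability at least $1-1/n$, all $u\in\nb(v)$ satisfy
\[
\max_{u'\in\nb(v)}\delta_{uu'}\le\gamma_u\le8\sum_{u'\in\nb(v)}\delta_{uu'}.
\]
\end{lemma}
\begin{proof}
\textbf{Runtime: }In one iteration, $u$ asks a given neighbor at most $|W_i|p_i\le8\lambda$ questions in expectation. By a Chernoff bound, it asks more than $16\lambda$ with probability at most $n^{-5}$. We drop excess questions and count this as a failure. Each iteration then takes $\BO(\lambda)$ rounds.

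\textbf{Correctness: }The number of positive answers about $u'$ is binomial with mean $p_i/\delta_{uu'}$. Except with probability $e^{-\lambda/3}\le n^{-5}$, node $u'$ is kept if $\delta_{uu'}\ge\alpha_i$ and removed if $\delta_{uu'}\le\alpha_i/4$. This is a Chernoff bound if $p_i<1$, and it holds with certainty if $p_i=1$. By a union bound, no failure of either kind occurs with probability at least $1-1/n$.

In that case all $u'\in W_i$ have $\delta_{uu'}>\alpha_i/8$. For $i=0$ this holds because $\delta_{uu'}\ge1/n\ge\alpha_0$. So $8\sum_{u'}\delta_{uu'}\ge|W_i|\alpha_i$, which gives the upper bound on $\gamma_u$ in Lines~\ref{line:big}, \ref{line:empty} and~\ref{line:end}. The lower bound needs an argument only in Line~\ref{line:empty}. There, every $u'\in W_0$ has been removed in some iteration up to $i$, so $\delta_{uu'}<\alpha_i$.
\end{proof}

\subsection{Algorithm for Betweenness Centrality}
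Algorithm~\ref{alg:single} \textsc{BCsingle} first searches from the $k=\lceil T\rceil$ neighbors with the largest $\gamma_u$. This yields the numbers $\phi_s$ and a lower bound $\beta_0$ on $\beta$. It then searches from one random sample. The term $Z_1$ is the usual estimate from that sample. Subtracting $Z_2$ removes the correlation between pairs that share an endpoint.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE \textbf{execute} \textsc{LocalBound}; each $u\in\nb(v)$ sends $\gamma_u$ to $v$;
\STATE $k:=\lceil T\rceil$; $U:=$ the $k$ neighbors of $v$ with largest $\gamma_u$, or all neighbors if there are fewer;
\STATE $\gamma:=\max_{u\in\nb(v)\setminus U}\gamma_u$, or $\gamma:=0$ if $U=\nb(v)$;
\STATE \textbf{apply} Lemma~\ref{lem:agg} to $U\cup\{v\}$; each $s\ne v$ computes some $\tilde g_s\in[g_s,2g_s]$;\label{line:g}
\STATE $v$ aggregates an estimate of $\Sigma:=k\gamma+\sum_s\tilde g_s$ and picks $\beta_0\in[\Sigma/40,\Sigma/20]$;\label{line:sum}
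\STATE \textbf{broadcast} $\gamma$ and $\beta_0$; \textbf{if} $\beta_0=0$ \textbf{then return} $0$;
\STATE each $s\ne v$ sets $\phi_s:=\gamma+\tilde g_s$ and obtains $q_s$ by rounding $\min\bigl\{1,\max\{1/n,\,40\sqrt{\phi_s/(\theta\beta_0)}\}\bigr\}$ up to a power of two;
\STATE each $s\ne v$ joins $S$ independently with probability $q_s$; $\chi_s:=1/q_s$ if $s\in S$, else $\chi_s:=0$;
\STATE count $|S|$; \textbf{if} $|S|>10^4\,T$ \textbf{then return} $0$;\label{line:abort}
\STATE \textbf{send} all $(s,\chi_s)$ with $s\in S$ to $v$; \textbf{apply} Lemma~\ref{lem:agg} to $S$ with $\pi_t=1$ and with $\pi_t=\chi_t$;
\STATE $v$ computes from these values an estimate $\tilde Z$ of $Z:=Z_1-Z_2$, where\newline
$Z_1:=\sum_{s\in S}\chi_s\sum_t\delta_{st}$ and $Z_2:=\frac12\sum_{s\in S}\chi_s\sum_t\chi_t\delta_{st}$;
\STATE \textbf{return} $\tilde Z/(1-\eps/5)$ if $\eps\le1$, and $(20\tilde Z+\eps\beta_0)/17$ otherwise;
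\end{algorithmic}
\caption{\textsc{BCsingle}: approximation of $BC(v)$ \quad\textbf{Input:} $v$, $\eps$}\label{alg:single}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{theo:upper}]
\textbf{Runtime: }For $u\in U$ and $s\ne v$, we have $\delta_{su}=\sigma_{sv}/\sigma_{su}$ if $d(s,u)=d(s,v)+1$, and $\delta_{su}=0$ otherwise. So Lemma~\ref{lem:agg} provides what $s$ needs in Line~\ref{line:g}. Line~\ref{line:sum} adds nonnegative floating-point numbers along a BFS tree rooted in $v$. The same tree is used to announce $v$, to broadcast, to count and to pipeline the pairs $(s,\chi_s)$. Both source sets have size $\BO(T)$. With Lemma~\ref{lem:local} the total is $\BO(T+D+\log^2n)$.

\textbf{Correctness: }Condition on the success of \textsc{LocalBound}. Then $k\gamma\le\sum_u\gamma_u\le16\beta$, and Lemma~\ref{lem:dom} gives $\sum_s\tilde g_s\le4\beta$. Using $k\le n$, Lemma~\ref{lem:dom} and $\delta_{st}=\delta_{ts}$, we obtain
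\begin{equation}\label{eq:phi}
\beta_0\le\beta,\qquad\sum_s\phi_s\le\frac nk\,\Sigma\le\frac{40n\beta_0}k,\qquad\delta_{st}\le\sqrt{\phi_s\phi_t}.
\end{equation}
If $\beta_0=0$, then all $\delta_{st}$ vanish and the output is correct. So let $\beta_0>0$. By the Cauchy--Schwarz inequality and~\eqref{eq:phi},
\[
\E|S|\le2+80\sqrt{\frac{n\sum_s\phi_s}{\theta\beta_0}}\le2+\frac{506\,n}{\sqrt{\theta k}}.
\]
If $T<n$, then $n/\sqrt{\theta k}\le n/\sqrt{\theta T}=T$, and $T\ge1$ gives $\E|S|\le600\,T$. If $T=n$, this bound is trivial. So Line~\ref{line:abort} aborts with probability at most $1/16$.

By the definition of $Z$,
\[
\beta-Z=\sum_{\{s,t\}}\delta_{st}(1-\chi_s)(1-\chi_t).
\]
The variables $1-\chi_s$ for $s\ne v$ are independent, with mean $0$ and variance $1/q_s-1$. For two different pairs, some node occurs in only one of them, so the product of their terms has mean $0$. A pair with $q_s=1$ or $q_t=1$ contributes nothing. For all other pairs,~\eqref{eq:phi} gives $q_sq_t\ge1600\,\delta_{st}/(\theta\beta_0)$. Hence
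\[
\E(\beta-Z)^2=\sum_{\{s,t\}}\delta_{st}^2\Bigl(\frac1{q_s}-1\Bigr)\Bigl(\frac1{q_t}-1\Bigr)\le\frac{\theta\beta_0\beta}{1600}.
\]
Thus $|Z-\beta|\le\sqrt{\theta\beta_0\beta}/10$ with probability at least $15/16$. Since $\chi_s\le n$, we have $Z_1+Z_2\le3n^2\beta$. So rounding changes $Z$ by at most $3\beta/n^3$, and
\[
|\tilde Z-\beta|\le\tfrac1{10}\sqrt{\theta\beta_0\beta}+\tfrac1{10}\min\{\eps,1\}\beta.
\]
For $\eps\le1$ this is at most $\eps\beta/5$, and the output lies in $[\beta,(1+\eps)\beta]$. For $\eps>1$ we use $\sqrt{\eps\beta_0\beta}\le(\eps\beta_0+\beta)/2$ and get $20|\tilde Z-\beta|\le\eps\beta_0+3\beta$. The output then lies between $\beta$ and $(23+2\eps)\beta/17\le(1+\eps)\beta$. The total failure probability is at most $1/n+1/8<1/3$.
\end{proof}

\appendix
\section{Weighted, Deterministic and All-Nodes Variations}\label{app:var}
We use two classical bounds~\cite{KN}. Set disjointness on $k$ elements needs $\Omega(k)$ bits with error $1/3$. Equality of $k$-bit strings needs $\Omega(k)$ bits deterministically.

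\begin{proof}[Proof of Theorem~\ref{theo:var}]
Let $x,y\subseteq[N]^2$. Following~\cite{FHW}, take nodes $a_i,b_i$ for Alice and $c_i,d_i$ for Bob, with edges $\{a_i,c_i\}$ and $\{b_i,d_i\}$ for all $i\in[N]$. Add $\{a_i,b_j\}$ if $(i,j)\notin x$, and $\{c_i,d_j\}$ if $(i,j)\notin y$. In this base graph, $a_i$ and $d_j$ have a common neighbor exactly if $(i,j)\notin x\cap y$.

Each variation adds nodes and fixed edges. The added node $u$ goes to Bob and all others go to Alice. In each case $n=\Theta(N)$, the diameter is constant and the cut has $\BO(N)$ edges. By Fact~\ref{fact:sim}, it suffices to show that the outputs solve a problem of complexity $\Omega(N^2)$.

\textbf{Weights: }Turn the nodes $a_i$ into a clique, and likewise the nodes $d_j$. Join $v$ to all $a_i$ and all $d_j$. The edges $\{v,d_j\}$ have weight $2$ and all others have weight $1$. A shortest path through $v$ must contain some $a_i,v,d_j$. This subpath has weight $3$ and is shortest exactly if $(i,j)\in x\cap y$. So $BC(v)=0$ exactly if $x$ and $y$ are disjoint.

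\textbf{Deterministic algorithms: }Add to the base graph nodes $e_1,\dots,e_N$ adjacent to all $a_i$, a node $u$ adjacent to all $d_j$, and the node $v$ adjacent to $u$ and to all $a_i$. Then $n=5N+2$. Without the edge $\{v,u\}$ the graph is bipartite, with all $a_i$ and $d_j$ in one class. For $(i,j)\in x\cap y$, the path $a_i,v,u,d_j$ is therefore the unique shortest one. So $BC(v)\ge|x\cap y|$.

Now let $x\cap y=\emptyset$. Shortest paths that contain some $a_i,v,u$ must end in $u$, so they contribute at most $n$. In shortest paths that contain some $a_i,v,a_{i'}$, we can replace $v$ by any $e_k$, so they contribute at most $1/(N+1)$ per pair. Hence $BC(v)\le4n$.

A random choice and a Chernoff bound give a family of $2^{\Omega(N^2)}$ subsets of $[N]^2$ with $|z\setminus z'|\ge N^2/8$ for all distinct members $z,z'$. Alice takes a member as $x$, and Bob takes the complement of a member as $y$. Since $4n\cdot n/2000<N^2/8$, the output decides whether the two members are equal.

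\textbf{All nodes: }In the previous graph, replace $v$ by nodes $v_1,\dots,v_N$, where $v_i$ is adjacent only to $a_i$ and $u$. We use inputs with $(i,1)\notin y$ for all $i$, so that all $a_i,b_i,c_i$ have distance $2$ from $u$. As before, $BC(v_i)$ is at least the number of $j$ with $(i,j)\in x\cap y$.

If $x\cap y=\emptyset$, the only pairs with a shortest path through $v_i$ are $\{a_i,u\}$, the pairs $\{e_k,u\}$ and the pairs $\{a_i,v_k\}$ with $k\neq i$. Each pair of the last two kinds has at least $N$ shortest paths, of which one uses $v_i$. So $BC(v_i)\le3$. For a ratio $\alpha$, represent each element of a disjointness instance by $\lfloor3\alpha\rfloor+1$ positions in one row of $[N]^2$. The outputs of $v_1,\dots,v_N$ then decide an instance with $\Omega(N^2)$ elements.
\end{proof}

\end{document}
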